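# Thompson Sampling Has Exponential Regret in Cost-Aware Opportunistic Spectrum Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Thompson sampling (TS) in the cost-aware spectrum access model of Gan, Zhou, Yang and Shen. In each frame, a user pays to sense $K$ Bernoulli channels one at a time, and may at any point transmit over an unsensed channel or quit. TS performed well in their simulations, and they left its regret open. We prove that its worst-case regret is exponential in $K$. Under the uniform prior, there are instances with inverse-polynomial gaps on which TS, with probability tending to one, acts suboptimally in all but polynomially many of the first $e^{\Omega(K)}$ frames. The cause is the sensing order that TS itself chooses, which biases the estimates of many channels in the same direction.

We then show that the failure survives a change of prior. For every product prior with full support, however irregular, the worst-case regret is at least $e^{\Omega(K)}\sqrt T$ at all large horizons $T$. The same holds for every correlated prior with a continuous positive density. Both results persist if the user may choose among $e^{\Omega(K)}$ posterior samples in each frame. On the same instances, an optimistic rule has regret $O(K\sqrt T)$.

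## I. Introduction

A cognitive radio that senses channels one at a time must decide what a measurement is worth. Sensing spends energy and time, so when one channel is almost always idle, it can be better to transmit over it blindly. Whether it is better depends on how good the other channels are, taken together, as a fallback. A radio that transmits blindly, however, learns nothing about that fallback.

Gan, Zhou, Yang and Shen [1] formulated this learning problem. They found the optimal offline policy and gave an online algorithm with logarithmic regret, whose exploration schedule must be tuned to the unknown gaps. They also tested Thompson sampling [2], which needs no such tuning. It performed well, and they left an upper bound on its regret as an open problem. One would hope for a bound polynomial in the number of channels. We show that no such bound exists, even with a much wider choice of priors than the Beta family.

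### A. Main Contributions

First, we show that TS with the uniform prior has linear regret for exponentially many frames. The failure occurs on almost every run, on instances whose gaps are at least $K^{-7}$. A polynomial amount of free, unbiased initial data does not remove it.

Second, we prove an exponential lower bound for arbitrary independent priors. The marginals may be different, discrete or singular, and may depend on $K$. We require only that they give positive mass to every interval of length $K^{-3}$. The proof rests on a dichotomy: at each fine scale, a prior either underestimates some parameter value or is nearly flat at most values. Either property leads to exponential regret.

Third, we extend the bound to correlated priors that are regular near one point. For both classes of priors, the bound covers every sampling rule whose density relative to the posterior is at most $e^{aK}$, where $a>0$ is an absolute constant.

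### B. Relation to the State of the Art

The offline problem is a case of channel probing [3] and of Pandora's problem with nonobligatory inspection [4]. Optimistic algorithms learn broad classes of probing problems with polynomial regret [5], [6]. TS has polynomial regret bounds for ordinary bandits [7] and cascading bandits [8]. For bandits with probabilistically triggered arms, which include the present model, Hüyük and Tekin [9] prove a logarithmic bound with an additive term exponential in the number of arms that the optimal action can trigger. Our results show that an exponential term is unavoidable here.

Exponential lower bounds for combinatorial TS were given by Wang and Chen [10] and by Zhang and Combes [11], the latter also with forced exploration. Those examples use chosen action sets in which the prior underestimates the optimal arms. Zhang and Combes asked whether another prior would help. They later obtained polynomial regret for linear rewards by inflating the sampling variance [12]. We answer their question negatively in the present model, for the two classes of priors above.

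The closest idea is due to Hamidi and Bayati [13]. They defeat linear TS under a misspecified Gaussian model by adding up small biases over many coordinates, using a designed sequence of action sets. That adaptive sampling biases sample means downward is also known [14], [15]. In our setting the action set is fixed by the application, and the bias must be shown to arise from the joint evolution of all channels under TS.

### C. Paper Outline

Section II gives the model. Section III introduces the hard instances and their offline policies. Section IV states the regret bounds, and Section V concludes. The longer proofs are in the Appendix.

## II. System Model

There are $K$ channels, and time is divided into frames $t=1,\dots,T$.

**Assumptions 1.**

1. Channel $i$ is idle with an unknown probability $\theta_i\in[0,1]$, independently across channels and frames.
2. Sensing a channel costs $c>0$. A transmission costs $p>0$ and earns $b>p$ if the channel is idle. These constants are known.
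3. The user observes the state of every channel that it senses or transmits over.

The model of [1] also allows random costs and rewards. Constant ones suffice for our lower bounds.

A *policy* senses distinct channels $i_1,\dots,i_k$ in order, where $k\ge0$, and transmits over the first idle one. If all are busy, it either *quits* or *guesses*, that is, transmits over an unsensed channel $j$. An optimal offline rule has this form [1, Corollary 1]. Under idle probabilities $x$, the expected net reward $J(\pi,x)$ of a policy $\pi$ satisfies

$$
b-p-J(\pi,x)=c\sum_{l=1}^{k}\prod_{l'<l}(1-x_{i_{l'}})+f\prod_{l\le k}(1-x_{i_l}), \tag{1}
$$

where $f=b-p$ for quitting and $f=b(1-x_j)$ for guessing. We call (1) the *loss* of $\pi$.

Let $\pi^*(x)$ maximize $J(\cdot,x)$, with a fixed rule for ties. The regret of a strategy that uses $\pi_t$ in frame $t$ is

$$
R(T)=\sum_{t=1}^T\mathbb E\big[J(\pi^*(\theta),\theta)-J(\pi_t,\theta)\big].
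$$

All lower bounds use $b=1$ and $p=1/2$.

## III. Optimal Offline Policy Near a Tie

Fix constants $\lambda\in(0,1/100]$ and $\eta\in(0,1)$. Throughout, $K$ is sufficiently large and $n\ge K^{10}$ is an integer. Terms $o(\cdot)$ refer to $K\to\infty$, uniformly in $n$. The letter $C$ and the notation $O(\cdot)$ denote absolute constants, which do not depend on $\lambda$.

We use three kinds of channels:

- One *strong* channel, labeled $0$, is busy with probability $q$.
- There are $m\ge\eta K$ *weak* channels $1,\dots,m$. They satisfy $|\theta_i/\vartheta-1|\le1/K$, where $m\vartheta=\lambda+o(1)$.
- Any remaining channels are always busy.

Let $\pi_0$ guess channel $0$ at once. A *sweep* senses channel $0$, then all weak channels in some order, and then quits. Under $x$, their losses are $1-x_0$ and $c+(1-x_0)W(x)$ respectively. Here $W(x)$ is the loss of sensing the weak channels in the sweep's order and then quitting. Let $W_0$ be the minimum of $W(\theta)$ over all orders.

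**Definition 1.** The instance is *hard at scale $n$* if $c,q\in[K^{-2}/2,\,3K^{-2}]$ and

$$
q(1-W_0)=c\,(1+n^{-1/2}). \tag{2}
$$

Thus the best sweep beats $\pi_0$ by exactly $c/\sqrt n$. Since $W_0\le cm+1/2$, we have $c\le q\le3c$.

**Lemma 1.** *Suppose that $1-x_0\in[q/2,2q]$, that $x_i\in[\vartheta/2,2\vartheta]$ for the weak channels, and that the other coordinates vanish. Then every policy other than $\pi_0$ and the sweeps can be improved by at least $K^{-5}$ under $x$.*

**Proof:** All weak channels are busy with probability at least $1-4\lambda$. There are four cases.

- A policy that does not use channel $0$ has loss at least $1/4$, whereas $\pi_0$ has loss at most $2q$.
- A policy that guesses channel $0$ after some sensing has loss at least $c+(1-4\lambda)(1-x_0)\ge 1-x_0+c/2$.
- If channel $0$ is sensed but is not first, exchanging it with its predecessor saves at least $c/2$.
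- If channel $0$ is sensed first, each later stage is reached with probability at least $q/4$. Conditional on reaching it, replacing a guess by quitting saves at least $1/2-2\vartheta$, and deleting an always-busy channel saves $c$. Adding a missing weak channel before quitting saves at least $\vartheta/4-c$. ∎

In particular, under $\theta$ every policy that is not a sweep has per-frame regret at least $c/\sqrt n$.

We describe a vector $x$ in the local coordinates $\xi$ given by

$$
x_i=\theta_i+\sigma\xi_i\quad(1\le i\le m),\qquad 1-x_0=q+\sigma_0\xi_0,
$$

where $\sigma=\sqrt{\vartheta/n}$ and $\sigma_0=K^{-2}n^{-1/2}$. For hard instances, sums over $i$ run over the weak channels.

**Lemma 2.** *Fix $\gamma>0$. Suppose that $\sum_i\xi_i\le-\gamma m$ and*

$$
\sum_i|\xi_i|\le m^{4/3},\qquad |\xi_0|\le\gamma\sqrt{\lambda m}/20. \tag{3}
$$

*Then $\pi_0$ is strictly better than every sweep under $x$.*

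**Proof:** Expanding the logarithm gives

$$
\sum_i\log\frac{1-x_i}{1-\theta_i}\ge-\sigma\sum_i\xi_i-C\sigma\vartheta m^{4/3}-C\sigma^2m^{8/3}\ge(\gamma-o(1))m\sigma .
$$

The sensing part of $W$ changes by at most $cm\sigma m^{4/3}=o(m\sigma)$. Hence $W(x)\ge W_0+\gamma m\sigma/3$ for every order.

Since $m\sigma=(1+o(1))\sqrt{\lambda m/n}$, we also have $1-x_0\le q(1+\gamma m\sigma/9)$ and $n^{-1/2}=o(m\sigma)$. By (2),

$$
(1-x_0)(1-W(x))\le c(1+n^{-1/2})\Big(1+\frac{\gamma m\sigma}9\Big)\Big(1-\frac{\gamma m\sigma}3\Big)<c.\qquad∎
$$

## IV. Online Learning with Thompson Sampling

Let $\Pi$ be a prior on $[0,1]^K$, and let $\Pi_t$ be the posterior at the start of frame $t$.

**Algorithm 1 (Thompson sampling).** In each frame $t$:

1. Draw $x_t\sim\Pi_t$.
2. Follow $\pi^*(x_t)$.
3. Update the posterior with the observed states.

Under the uniform prior, a channel seen idle $S$ times and busy $F$ times receives an independent $\mathrm{Beta}(S+1,F+1)$ sample.

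**Definition 2.** A strategy is *$\rho$-approximate TS* if it follows $\pi^*(x_t)$, where the conditional law of $x_t$ given the past is at most $\rho\,\Pi_t$.

For example, it may draw $\lfloor\rho\rfloor$ posterior samples and keep the most optimistic one.

There is an absolute constant $a>0$ such that the next three theorems hold for all sufficiently large $K$.

**Theorem 1 (uniform prior).** *Let $c=K^{-2}$ and $n\ge K^{10}$. There is a $\theta$ with the following properties.*

1. *Every suboptimal policy has per-frame regret at least $K^{-2}n^{-1/2}$.*
2. *With probability $1-o(1)$, TS with the uniform prior follows an optimal policy in at most $K^3n$ of the first $\lfloor e^{aK}n\rfloor$ frames.*

*This remains true if TS is first given up to $n/K^2$ frames of free observations of all channels.*

Taking $n=K^{10}$ gives

$$
R(T)\ge \frac{T}{2K^7}\qquad\text{for all } K^{14}\le T\le e^{aK}.
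$$

Therefore TS satisfies no bound of the form $\mathrm{poly}(K)\,T^{1-\varepsilon}$ with $\varepsilon>0$. It also satisfies no bound polynomial in $K$, $\log T$ and the inverse gap.

Informally, the mechanism is as follows. The weak channels are identical, but TS tends to place those with unlucky records last. They are then observed less often, so their errors are averaged over fewer samples. This gives each estimate a downward bias of order $\lambda\sigma$. The total bias is of order $\lambda m\sigma$, whereas posterior sampling moves the sum by only about $\sqrt m\,\sigma$. By Lemma 2, TS starts to guess. It then stops observing the channels whose estimates are wrong.

**Theorem 2 (independent priors).** *Let $\Pi$ be a product prior. Suppose that each marginal gives mass at least $e^{-L}$ to every subinterval of $[0,1]$ of length $K^{-3}$, where $L\ge1$. For every $T\ge e^{2K}L^2$, there are $c\in[K^{-2}/2,2K^{-2}]$ and $\theta$ such that every $e^{aK}$-approximate TS has*

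$$
R(T)\ge e^{aK}\sqrt T .
$$

Every product prior with full support meets the hypothesis for some $L$. A product prior tuned to the horizon can escape only by giving some such interval mass less than $\exp(-e^{-K}\sqrt T)$.

**Theorem 3 (correlated priors).** *Let $c=K^{-2}$. There is a point $\theta^\circ\in(0,1)^K$ with the following property. Suppose that on $\{x\in[0,1]^K:\|x-\theta^\circ\|_\infty\le r\}$ the prior has a density with values in $[f_0,2f_0]$, where $0<r\le1$ and $f_0>0$. For every*

$$
T\ge\big(e^Kr^{-2}\log(2+1/f_0)\big)^2,
$$

*there is a $\theta$ such that every $e^{aK}$-approximate TS has $R(T)\ge e^{aK}\sqrt T$.*

This covers every prior with a continuous positive density on $(0,1)^K$.

For comparison, the learning problem itself has only polynomial regret. The next bound combines the horizon-dependent bonus of [16] with the argument of [5], and we include it only as a benchmark.

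**Proposition 1.** *For each $T$, some strategy has $R(T)\le C(b+Kc)K\sqrt T$ for all $\theta$.*

Appendices A and B develop the common part of the lower bounds. Appendices C–F prove the four statements.

## V. Discussions and Conclusions

TS admits no polynomial regret bound in cost-aware spectrum access. Its sensing order creates a small bias in many estimates. The decision to guess depends on their sum, and guessing cuts off the data that would correct it. This happens at arbitrarily large sample sizes, so it does not disappear as the influence of the prior fades.

The results have three limits. The constant $a$ is small and the required $K$ is large, so they do not conflict with the six-channel experiments in [1]. In Theorem 2, the sensing cost is chosen after the prior. Finally, the theorems do not cover priors that are both correlated and irregular near $\theta^\circ$.

## Appendix

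### A. Local Priors

Let $\mathcal P$ be the set of Borel measures $\mu$ on $\mathbb R$ with $\int e^{-|h|}d\mu=1$. Give it the metrizable topology of weak convergence of $e^{-|h|}\mu(dh)$. The *flat* measure is $\mu_\flat=dh/2$.

For $u>0$, let $\mu^{d,u}$ be the probability measure proportional to $e^{dh-uh^2/2}\mu(dh)$. Thus $\mu_\flat^{d,u}=N(d/u,1/u)$. With $Z\sim N(0,1)$, define the *bias*

$$
\beta(\mu)=\mathbb E\int h\,\mu^{Z,1}(dh).
$$

Given a product prior and a hard instance, the *local prior* of channel $i\in\{0,\dots,m\}$ is the prior law of $\xi_i$, multiplied by a constant so that it lies in $\mathcal P$.

Call $\mu$ *$M$-centered* if $\int_{(-M,M)}e^{-|h|}d\mu>1/2$. This is an open condition. For such a prior and a log-likelihood $\ell$, the posterior mean of any $f\ge0$ is at most

$$
2\,\sup_h f(h)e^{\ell(h)+|h|}\Big/\inf_{|h|<M}e^{\ell(h)}. \tag{4}
$$

**Lemma 3.** *Fix $\mu\in\mathcal P$ and $u_0,\varepsilon>0$. There are an open neighborhood $U$ of $\mu$ and a constant $C'$ with the following property. Suppose that weak channel $i$ has its local prior in $U$ and was idle in $S$ of $N$ observations, where*

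$$
u=N/n\in[u_0,2],\qquad d=\frac{S-N\theta_i}{n\sigma}\in[-K,K].
$$

*Then its posterior sample $\xi$ can be coupled with $\xi'\sim\mu^{d,u}$ so that*

$$
\log\mathbb Ee^{4|\xi|}\le C'(1+d^2),\qquad \log\mathbb Ee^{|\xi-\xi'|}\le\varepsilon(1+d^4).
$$

*The first bound also holds for $\xi'$, for all real $d$.*

**Proof:** Choose $M$ and $U$ so that all of $U$ is $M$-centered. In local coordinates the log-likelihood $\ell$ is concave. Normalize it by $\ell(0)=0$, and set it to $-\infty$ outside its domain. Differentiation gives

$$
\ell'(0)=d(1+o(1)),\qquad \ell''(h)=-u(1+o(1))\quad\text{for }|h|\le n^{1/4}.
$$

By concavity,

$$
\ell(h)\le2|dh|-\tfrac13u_0|h|\min\{|h|,n^{1/4}\}. \tag{5}
$$

As $n^{1/4}\ge K^{5/2}$, inequality (4) gives the first bound. The same argument applies to $\xi'$. By Cauchy–Schwarz, the second bound holds under any coupling once $|d|$ exceeds a constant $D$.

For $|d|\le D$, use the quantile coupling. If the claim failed for every neighborhood, there would be counterexamples with $K\to\infty$, with local priors tending to $\mu$, and with $(d,u)$ convergent. By Taylor's formula and (5), $e^{\ell(h)+|h|}$ would converge uniformly to its Gaussian counterpart. The laws of $\xi$ and $\xi'$ would then have the same weak limit, so $\xi-\xi'\to0$ almost surely. The first bound gives uniform integrability, and hence $\mathbb Ee^{|\xi-\xi'|}\to1$. This is a contradiction. ∎

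**Lemma 4.** *Fix $M,u_0,\gamma'>0$. Suppose that channel $0$ has an $M$-centered local prior and was busy in $F$ of $N$ observations, where*

$$
F\ge u_0n,\qquad |F/N-q|\le m^{1/4}\sigma_0. \tag{6}
$$

*Then the posterior probability of $|\xi_0|>\gamma'\sqrt m$ is at most $e^{-u_0\gamma'^2m/40}$.*

**Proof:** The concave log-likelihood is maximal at a point $\hat h$ with $|\hat h|\le m^{1/4}$. Normalize it by $\ell(\hat h)=0$. For $|h|\le n^{1/4}$ we have $\ell''=-v(1+o(1))$, where $v=\sigma_0^2F/q^2\ge u_0/9$.

Put $D=\gamma'\sqrt m$. Then $\ell(h)\le-vD|h|/4$ for $|h|\ge D$, and $\ell(h)\ge-v(M+m^{1/4})^2$ for $|h|<M$. Apply (4). ∎

### B. The Guessing Trap

A *visit* is a frame in which some weak channel is observed. It is *stray* if its policy is not a sweep. Free initial frames, if any, count as stray visits.

Generate the successive observations of each channel in advance. Let $w_i(k)$ be the number of idle states among the first $k$ observations of weak channel $i$, minus $k\theta_i$, all divided by $n\sigma$. Let $N_i(s)$ be its number of observations after $s$ visits, and set

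$$
d_i(s)=w_i(N_i(s)),\qquad u_i(s)=N_i(s)/n,\qquad n'=n+\lfloor n/m\rfloor .
$$

A history with $s$ visits is *settled* if (6) holds and

$$
2u_0n\le s<n',\qquad \min_iN_i(s)\ge s-3\lambda n,\qquad \sum_id_i(s)^4\le C_1m .
$$

The absolute constant $C_1$ is fixed in Step 1 below. We take $u_0=\sqrt\lambda/2$ in case (F) of the next lemma and $u_0=1/2$ in case (P). At a settled history, $u_i(s)\in[u_0,2]$.

**Lemma 5.** *There are $\lambda_\flat>0$ and an open neighborhood $U_\flat$ of $\mu_\flat$, and for each $\mu$ with $\beta(\mu)<0$ there are $\lambda_\mu>0$ and an open neighborhood $U_\mu$ of $\mu$, such that the following holds.*

*Consider a hard instance and a product prior with posteriors $Q_t$. Suppose that the local prior of channel $0$ is $M$-centered, and that one of these conditions holds:*

- **(F)** *$\lambda=\lambda_\flat$, $\theta_1=\dots=\theta_m$, and all weak local priors lie in $U_\flat$.*
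- **(P)** *$\lambda\le\lambda_\mu$, and all weak local priors lie in $U_\mu$.*

*Let $\alpha\in(0,1/4]$ be small enough in terms of $\lambda,\eta,M$ and, in case (P), $\mu$. Suppose that a strategy follows $\pi^*(x_t)$, where at settled histories the conditional law $P_t$ of $x_t$ satisfies*

$$
P_t(\cdot)\le e^{2\alpha K}\big(Q_t(\cdot)+e^{-4\alpha K}\big). \tag{7}
$$

*Then, for $T\le e^{\alpha K}n$, the probability of having both more than $K^3n$ sweeps and fewer than $n/(3m)$ stray visits by frame $T$ is $o(1)$.*

**Proof:** After frame $T$, continue with a fixed sweep, so that infinitely many visits occur.

*Step 1: Events concerning the data.* Let $a_i(s)$ be the conditional probability that channel $i$ is missed in visit $s$, given everything before the first weak observation of that visit, including its policy. Put $A_i(s)=\sum_{k\le s}a_i(k)$. In a sweep, $a_i(s)\le2\lambda$. Define

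$$
H_i=\max_{k\le2n}|w_i(k)|,\qquad \omega_i(v)=\max_{k,l\le2n,\ |k-l|\le vn}|w_i(k)-w_i(l)| .
$$

Since $n\vartheta\ge1$, Doob's inequality bounds each fixed moment of $H_i$ by a constant. Its fourth-moment version, applied to blocks of length $\lceil vn\rceil$, gives $\mathbb E\,\omega_i(v)^4\le Cv$ for $1/m\le v\le1$.

Each of the following events has probability $1-o(1)$.

- **(E1)** $|s-N_i(s)-A_i(s)|\le n/m$ for all $i$ and all $s\le2n$.
- **(E2)** $|\sum_id_i(s)|\le m^{2/3}$ for all $s\le2n$, and
$$\Big|\sum_{s=1}^n\sum_i\frac{A_i(s)}n\big(d_i(s)-d_i(s-1)\big)\Big|\le m^{2/3}.$$
- **(E3)** $\sum_iH_i^4\le C_1m$, and $\sum_i\omega_i(v)\le Cv^{1/4}m$ for $v\in\{4\lambda,1/m\}$.
- **(E4)** For every $k\ge u_0n/(2q)$, the busy frequency in the first $k$ observations of channel $0$ is within $m^{1/4}\sigma_0$ of $q$.

The processes in (E1) are martingales of variance at most $2n$. Those in (E2) add at most $2nm$ centered observations, each of variance at most $2/n$, with predictable coefficients in $[0,1]$. Both events follow from the $L^2$ maximal inequality. Event (E3) follows from independence and Chebyshev's inequality. Sample means form a reverse martingale, so (E4) fails with probability at most $18/(u_0\sqrt m)$.

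In case (F) we add the event

$$
\frac1{nm^2}\sum_{n/2\le s<n}\ \sum_{i<j}\big(|w_i(s)-w_j(s)|-2\big)^+\ge\kappa. \tag{8}
$$

By the central limit theorem, the mean of the left side is at least $2\kappa$ for an absolute $\kappa>0$. Its variance is $O(1/m)$, because disjoint pairs of channels are independent. So (8) has probability $1-o(1)$.

In case (P), put $\psi(d,u)=\log\int e^{\zeta h}\mu^{d,u}(dh)$. As $\zeta\downarrow0$, monotone convergence gives $\zeta^{-1}\mathbb E\psi(Z,1)\to\beta(\mu)<0$. Fix $\zeta\in(0,1]$ with $\mathbb E\psi(Z,1)=-4\delta<0$, and let

$$
Y_i=\max_{|k-n|\le4\lambda n}\psi(w_i(k),k/n).
$$

The function $\psi$ is continuous, and $|\psi|\le C'(1+d^2)$ for $u\in[1/2,2]$. Moreover, $w_i(n)$ is asymptotically standard normal. The moment bounds on $H_i$ and $\omega_i(4\lambda)$ therefore give $\mathbb EY_i\le-7\delta/2$ whenever $\lambda\le\lambda_\mu$, for a suitable $\lambda_\mu>0$. The $Y_i$ are independent with bounded variances. Hence, with probability $1-o(1)$,

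$$
\sum_iY_i\le-3\delta m. \tag{9}
$$

*Step 2: Typical samples.* Fix a settled history with $s$ visits, and abbreviate $d_i=d_i(s)$ and $u_i=u_i(s)$. Let $\gamma=\kappa\lambda/4$ in case (F) and $\gamma=\delta$ in case (P). In this step, "with high probability" means with $Q_t$-probability at least $1-e^{-c'm}$ for a constant $c'>0$.

Use Lemma 3 independently for each weak channel. Lemmas 3 and 4 and Markov's inequality show that (3) holds with high probability.

In case (P), let $U_\mu$ be the neighborhood from Lemma 3 for $\varepsilon=\delta/(2+2C_1)$. It does not depend on $\lambda$. With high probability, $\sum_i|\xi_i-\xi_i'|\le\delta m$. Chernoff's bound for $\sum_i\xi_i'$ then gives, with high probability,

$$
\sum_i\xi_i\le\zeta^{-1}\Big(\sum_i\psi(d_i,u_i)+\delta m\Big)+\delta m. \tag{10}
$$

In case (F), let $U_\flat$ be the neighborhood for $\varepsilon=\lambda^2/(4+4C_1)$. With high probability, $\sum_i|\xi_i-\xi_i'|\le\lambda^2m/2$. Here $\xi_i'=d_i/u_i+Z_i/\sqrt{u_i}$ with independent standard normal $Z_i$. Thus, with high probability,

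$$
\sum_i\xi_i\le\sum_id_i/u_i+\lambda^2m. \tag{11}
$$

In case (F) we also need to relate the sensing order to the data. Given an order of the weak channels, let $r_i$ be the number of them ahead of $i$. For $y\in\mathbb R^m$, put $\Gamma(y)=\sum_{i<j}|y_i-y_j|$. Then

$$
\sum_i(m-1-2r_i)y_i\le\Gamma(y),
$$

with equality if the order sorts $y$ decreasingly.

Let $u=s/n$, so that $u/u_i=1+O(\sqrt\lambda)$. Write $u\xi_i=d_i+\sqrt u\,Z_i+e_i$. With high probability, $\sum_i|e_i|\le C\sqrt\lambda\,m$. Every order that sorts $\xi$ decreasingly satisfies

$$
\sum_i(m-1-2r_i)d_i\ge\Gamma(d+\sqrt uZ)-\Gamma(\sqrt uZ)-2m\sum_i|e_i| .
$$

For a symmetric random variable $X$,

$$
\mathbb E|z+X|-\mathbb E|X|=\mathbb E(|z|-|X|)^+\ge(|z|-\mathbb E|X|)^+.
$$

Hence $\Gamma(d+\sqrt uZ)-\Gamma(\sqrt uZ)$ has mean at least $\sum_{i<j}(|d_i-d_j|-2)^+$. It is a $Cm^{3/2}$-Lipschitz function of the vector $Z$. By Gaussian concentration, with high probability every such order satisfies

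$$
\sum_i(m-1-2r_i)d_i\ge\sum_{i<j}(|d_i-d_j|-2)^+-C\sqrt\lambda\,m^2. \tag{12}
$$

Call a sample *typical* if it satisfies (3) and (10) in case (P), or (3), (11) and (12) in case (F). For small enough $\alpha$, atypical samples have $Q_t$-probability at most $e^{-4\alpha K}$. By (7), the expected number of frames $t\le T$ with a settled history and an atypical sample is at most $2ne^{-\alpha K}$. With probability $1-o(1)$, there are fewer than $n/(3m)$ such frames.

*Step 3: Histories are settled.* Call a visit *exceptional* if it is stray, or if it has a settled history and an atypical sample. Work on the events of Steps 1 and 2. Suppose that there are fewer than $n/(3m)$ stray visits and that $n'$ visits occur by frame $T$. We will derive a contradiction.

Fewer than $2n/(3m)$ of these visits are exceptional. By (E1), $s-N_i(s)\le3\lambda n$ for all $s\le n'$. In each non-stray visit, channel $0$ is observed busy. So (E4) gives (6) once $s\ge2u_0n$. Together with (E3), this shows that the history before visit $s+1$ is settled whenever $2u_0n\le s<n'$.

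*Step 4: The sensing order creates a bias in case (F).* Consider a non-exceptional visit $s+1$ with $\sqrt\lambda\,n\le s<n$. Its sweep is optimal for its sample. By an adjacent exchange in (1), it sorts the weak coordinates of $x$, and hence of $\xi$, decreasingly. Moreover,

$$
a_i(s+1)=1-(1-\theta_1)^{r_i}=\lambda r_i/m+O(\lambda^2).
$$

Now use (E2), (E3), (12) and $|d_i(s)-w_i(s)|\le\omega_i(4\lambda)$. They give

$$
\begin{aligned}
\sum_ia_i(s+1)d_i(s)&=-\frac{\lambda}{2m}\sum_i(m-1-2r_i)d_i(s)+O(\lambda^2m)\\
&\le-\frac\lambda{2m}\sum_{i<j}\big(|w_i(s)-w_j(s)|-2\big)^++C\lambda^{5/4}m .
\end{aligned} \tag{13}
$$

For a non-exceptional visit with $s<\sqrt\lambda\,n$, the left side is at most $C\lambda m$. For an exceptional visit, both ends of (13) are $O(m)$, and such visits form a fraction at most $1/m$. Averaging over $0\le s<n$ and using (8), we obtain

$$
\frac1n\sum_{s<n}\sum_ia_i(s+1)d_i(s)\le-\frac{\kappa\lambda m}2+C\lambda^{5/4}m. \tag{14}
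$$

Summation by parts gives

$$
A_i(n)d_i(n)=\sum_{s<n}a_i(s+1)d_i(s)+\sum_{s=1}^nA_i(s)\big(d_i(s)-d_i(s-1)\big).
$$

By (E2), the bound in (14) therefore also holds for $\sum_iA_i(n)d_i(n)/n$, with a larger $C$.

For $n\le s<n'$, event (E1) gives $1/u_i(s)=1+A_i(n)/n+O(\lambda^2)$. Also $|d_i(s)-d_i(n)|\le\omega_i(1/m)$. Hence

$$
\begin{aligned}
\sum_i\frac{d_i(s)}{u_i(s)}&\le\sum_id_i(n)+\sum_i\frac{A_i(n)d_i(n)}n+C\lambda^2m\\
&\le-\frac{\kappa\lambda m}2+C\lambda^{5/4}m .
\end{aligned} \tag{15}
$$

Both $C$ and $\kappa$ are absolute. Fix $\lambda_\flat$ so small that (11) and (15) imply $\sum_i\xi_i\le-\kappa\lambda m/4$.

*Step 5: Conclusion.* A typical sample at any of the visits $n+1,\dots,n'$ satisfies $\sum_i\xi_i\le-\gamma m$. This follows from Step 4 in case (F), and from (9) and (10) in case (P). By Lemma 2, such a sample cannot select a sweep. So all these $\lfloor n/m\rfloor$ visits are exceptional, which contradicts Step 3.

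Thus, outside an event of probability $o(1)$, having fewer than $n/(3m)$ stray visits implies having fewer than $n'$ visits. Each sweep produces a visit with conditional probability $q$. The expected number of sweeps up to visit $n'$ is therefore at most $n'/q\le4K^2n$. Markov's inequality completes the proof. ∎

**Corollary 1.** *In the setting of Lemma 5, with no free frames, let $T\ge e^K$ and $n=\lceil Te^{-\alpha K}\rceil$. Then $R(T)>e^{\alpha K/3}\sqrt T$.*

**Proof:** Suppose not. Since $\sqrt n\ge e^{3K/8}$, Lemma 1 bounds the expected number of stray visits by

$$
K^5R(T)\le K^5e^{5\alpha K/6}\sqrt n=o(n/K).
$$

By Lemma 5, with probability at least $1/2$ there are at most $K^3n\le T/2$ sweeps. Thus $R(T)\ge cT/(4\sqrt n)\ge e^{\alpha K/2}\sqrt T/(12K^2)$, a contradiction. ∎

Only finitely many choices of $(\lambda,\eta,M,\mu)$ are used below, and none depends on $K$ or the prior. We fix one $\alpha$ valid for all of them and set $a=\alpha/3$.

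### C. Proof of Theorem 1

Take $m=K-1$, $\lambda=\lambda_\flat$, $\theta_i=\vartheta=\lambda/m$ for $i\ge 1$, and $c=K^{-2}$. Define $q$ by (2). By Lemma 1, the optimal policies are exactly the sweeps, and the gap is as stated.

The local priors of the uniform prior tend to $\mu_\flat$, so case (F) applies with $M=1$. It remains to show that there are fewer than $n/(3m)$ stray visits with probability $1-o(1)$. The free frames contribute at most $n/K^2$.

Call a channel *young* if it has fewer than $n_0=\lceil\sqrt n\rceil$ observations. Call a history *good* if both of the following hold.

1. Every non-young weak channel has idle frequency in $[3\vartheta/4,5\vartheta/4]$. If channel $0$ is not young, its busy frequency lies in $[3q/4,5q/4]$.
2. Every channel, if idle in $S$ of its $N$ observations, satisfies $S+1\ge4c(N+1)$.

With probability $1-o(1)$, all histories are good. The first condition fails with probability at most $CK^2/(\lambda n_0)$, by the reverse martingale inequality. The second is automatic when $N+1\le K^2/4$. For larger $N$ it follows from $S\ge\vartheta N/2$, and the Chernoff bounds $e^{-\vartheta N/8}$ sum to $o(1/K)$.

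Fix a good history. The sample of a channel satisfies

$$
\Pr(x_i>y)=\Pr(\mathrm{Bin}(N+1,y)\le S).
$$

Markov's inequality and condition 2 give $\Pr(x_i>2c)\ge1/2$ for every channel.

Call $x$ *tame* if all its non-young coordinates lie in the ranges of Lemma 1. By Chernoff's bound, this fails with probability at most $2Ke^{-cn_0/C}$. Since $cn_0\ge n^{0.3}\ge K^3$, these probabilities sum to $o(1)$ over $e^{aK}n$ frames. If no channel is young, a tame sample causes no stray visit.

Suppose that channel $j$ is young. Let $\mathcal Y$ be the event that $\pi^*(x)$ contains a young channel. Let $\mathcal Z$ be the event that $x$ is tame and $\pi^*(x)$ contains a weak channel but no young one. On $\mathcal Z$ the policy ends by quitting, because the comparisons in Lemma 1 exclude both kinds of guess.

Now resample $x_j$ independently. With probability at least $1/2$, the new value exceeds $2c$. On $\mathcal Z$, sensing $j$ before quitting then strictly improves on the old optimum. Policies without $j$ keep their values, so the new optimum contains $j$. Resampling preserves the law of $x$, and therefore $\Pr(\mathcal Z)\le2\Pr(\mathcal Y)$. A stray visit with a tame sample thus has probability at most $3\Pr(\mathcal Y)$.

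On $\mathcal Y$, a young channel is observed with probability at least $q(1-\lambda)\ge c/2$. There are at most $Kn_0$ such observations in total. The expected number of further stray visits at good histories is therefore at most $6K^3n_0+o(1)=o(n/K)$. Markov's inequality and Lemma 5 finish the proof. ∎

### D. Proof of Theorem 2

Let $\varphi$ be the standard normal density. For $\mu\in\mathcal P$, or a positive multiple of such a measure, put

$$
g_\mu=\log(\mu*\varphi),\qquad G_\mu=g_\mu*\varphi .
$$

The function $g_\mu(y)+y^2/2$ is convex. Also $|g_\mu(y)|\le C'(1+y^2)$, with $C'$ locally uniform in $\mu$. Hence $G_\mu$ is real analytic.

By Tweedie's formula [17], obtained by differentiating $\mu*\varphi$, the mean of $\mu^{d,1}$ is $d+g_\mu'(d)$. Thus

$$
\beta(\mu)=\mathbb Eg_\mu'(Z)=\mathbb E[Zg_\mu(Z)]=G_\mu'(0). \tag{16}
$$

By dominated convergence, $G_\mu(y)$ and $\beta(\mu)$ are continuous in $\mu$.

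For $0<\delta\le1/2$, define the closed set

$$
\mathcal A_\delta=\{\mu\in\mathcal P:\ G_\mu(y)\le G_\mu(0)+\delta|y|\ \text{ for all }y\}.
$$

It is compact. Indeed, Jensen's inequality gives $g_\mu\le G_\mu+1/2$ and $G_\mu(0)\le\log(\mu*\varphi*\varphi)(0)\le C$. So $\mu([y-1,y+1])\le Ce^{|y|/2}$ on $\mathcal A_\delta$, which implies tightness.

For a probability measure $\nu$ on $[0,1]$, its *local prior at $z$ and scale $\tau$* is its image under $x\mapsto(x-z)/\tau$, normalized to lie in $\mathcal P$.

**Lemma 6.** *For every open neighborhood $U$ of $\mu_\flat$, there is a compact set $\mathcal K\subset\{\beta<0\}$ such that the following holds for large $K$.*

*Let $\nu$ satisfy the mass condition of Theorem 2, and let $\tau\le e^{-K/2}/L$. Let $I\subset I'\subset[0,1]$ be concentric intervals of lengths $2K^{-5/2}$ and $4K^{-5/2}$. Then, at scale $\tau$, the local prior at some point of $I'$ lies in $\mathcal A_{1/2}$. Moreover, at least one of the following holds:*

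1. *The local prior at some point of $I'$ lies in $\mathcal K$.*
2. *The local prior lies in $U$ on at least half of $I$, in Lebesgue measure.*

**Proof:** We first claim that some $\delta\in(0,1/2]$ has the following property:

> If $\mu\in\mathcal A_\delta$ and $|G_\mu(y)-G_\mu(0)|\le\delta$ on at least half of $[0,1]$, then $\mu\in U$.

Otherwise, let $\delta\to0$ and use compactness. This gives a $\mu\notin U$ with $G_\mu=G_\mu(0)$ on a set of positive measure. By analyticity, $G_\mu$ is constant. Gaussian convolution is injective on these classes, by uniqueness of Laplace transforms. So $g_\mu$ is constant, and then $\mu=\mu_\flat$, a contradiction.

Fix such a $\delta$ and set $\mathcal K=\mathcal A_\delta\cap\{\beta\le-\delta/20\}$.

Dilate $\nu$, $I$ and $I'$ by $1/\tau$, keeping their names. Then $|I|=2K^{-5/2}/\tau$. Write $G=G_\nu\le0$, and define

$$
\widehat G(y)=\max_z\{G(z)-\delta|z-y|\},\qquad A=\{z:G(z)=\widehat G(z)\}.
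$$

This envelope is a variant of the one in Riesz's rising sun lemma. It is $\delta$-Lipschitz, and $G\le\widehat G\le0$. The local prior at $z$ lies in $\mathcal A_\delta$ exactly when $z\in A$. By the triangle inequality, every maximizer $z(y)$ lies in $A$.

By the mass condition, within distance $K^{-3}/\tau+1$ of any $y\in I'$ there is a unit interval of mass at least $\tau e^{-L}/2$. At its center, $G\ge-L-\log(1/\tau)-C$. Consequently,

$$
\delta|z(y)-y|\le-\widehat G(y)\le K^{-3}/\tau+L+\log(1/\tau)+C=o(|I|). \tag{17}
$$

Thus $z(y)\in I'$ for all $y\in I^+:=I+[0,1]$. This proves the first assertion.

Suppose that alternative 1 fails. By (16), $G'>-\delta/20$ on $A\cap I'$. Let $y\in I^+$ be a point where $\widehat G$ is differentiable.

- If $y\in A$, then $\widehat G'(y)=G'(y)>-\delta/20$.
- If $y\notin A$, then $z(y)\ne y$. The case $z(y)<y$ would force $G'(z(y))=-\delta$, which is excluded. So $z(y)>y$, and $\widehat G'(y)=\delta$.

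Integrating over $I^+$ and using (17) gives $|I^+\setminus A|\le|I|/10$.

By Markov's inequality, at least $7/10$ of the points $z\in I$ lie in $A$ and satisfy $|A\cap[z,z+1]|\ge1/2$. For such a $z$ and every $y\in A\cap[z,z+1]$,

$$
|G(y)-G(z)|=|\widehat G(y)-\widehat G(z)|\le\delta .
$$

By the choice of $\delta$, the local prior at $z$ lies in $U$. ∎

We now prove the theorem. Take $\mathcal K$ from Lemma 6 with $U=U_\flat$. Cover it by finitely many neighborhoods $U_{\mu_1},\dots,U_{\mu_k}$ from Lemma 5. These choices are independent of $K$ and $\Pi$. Set

$$
n=\lceil Te^{-\alpha K}\rceil,\qquad \vartheta=\lambda_\flat/\lfloor K/10\rfloor .
$$

Then $n\ge e^KL^2$, so both $\sigma$ and $\sigma_0$ are at most $e^{-K/2}/L$.

Choose any channel as the strong one. Apply Lemma 6 to the prior of its busy probability, with $\tau=\sigma_0$ and with $I$ centered at $2K^{-2}$. This gives $q=(2+o(1))K^{-2}$ at which the local prior lies in $\mathcal A_{1/2}$. By compactness, that local prior is $M$-centered for an absolute $M$.

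Apply Lemma 6 to each of the other $K-1$ marginals, with $\tau=\sigma$ and with $I$ centered at $\vartheta$. Every $z\in I'$ satisfies $|z/\vartheta-1|\le1/K$. There are two cases.

*Case I: At least half of the marginals satisfy alternative 2.* By averaging over $I$, there is one point at which at least $(K-1)/4$ local priors lie in $U_\flat$. Make $\lfloor K/10\rfloor$ of those channels weak, with that common idle probability. Then (F) holds.

*Case II: At least half satisfy alternative 1.* At least $K/(3k)$ channels each have a point of $I'$ at which their local prior lies in one and the same $U_{\mu_j}$. Fix $\eta'\in(0,1/(3k)]$ with $10\eta'\lambda_\flat\le\min\{1/100,\lambda_{\mu_1},\dots,\lambda_{\mu_k}\}$. Make $\lfloor\eta'K\rfloor$ of these channels weak, with those points as their idle probabilities. Then (P) holds with $\lambda=10\eta'\lambda_\flat$.

In both cases, make the remaining channels always busy. We have $W_0=cD+\frac12\prod_i(1-\theta_i)$, where $D\le m$ does not depend on $c$. So (2) is solved by

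$$
c=\frac{q\big(1-\frac12\prod_i(1-\theta_i)\big)}{1+n^{-1/2}+qD}\in[K^{-2}/2,\,2K^{-2}].
$$

The instance is hard at scale $n$, and (7) holds with $Q_t=\Pi_t$. Corollary 1 proves the theorem. ∎

### E. Proof of Theorem 3

Use the instance of Appendix C with $n=\lceil Te^{-\alpha K}\rceil$. Let $\theta^\circ$ be its limit as $n\to\infty$, and let $Q_t$ be the posterior of the uniform prior. The condition on $T$ gives

$$
nr^2\ge\sqrt T\,e^{3K/4}\log(2+1/f_0). \tag{18}
$$

At a settled history, every channel has between $u_0n$ and $T$ observations. Its idle frequency is within $K/\sqrt n\le r/2$ of $\theta_i^\circ$.

By Hoeffding's bound, the $\mathrm{Beta}(S+1,N-S+1)$ density at $y$ is at most $(N+1)e^{-2N(y-S/N)^2}$. Outside the cube of radius $r$ about $\theta^\circ$, the density of $Q_t$ is therefore at most

$$
(T+1)^Ke^{-u_0nr^2/2}\le e^{-K}\min\{1,f_0\},
$$

by (18). In particular, $Q_t$ gives the cube mass at least $1/2$. For every Borel set $A$, Bayes' rule now yields

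$$
\Pi_t(A)\le\frac{2f_0Q_t(A)+f_0e^{-K}}{f_0/2}=4Q_t(A)+2e^{-K}.
$$

Hence every $e^{aK}$-approximate TS satisfies (7), and Corollary 1 applies. ∎

### F. Proof of Proposition 1

Here sums run over all $K$ channels. Put $B=b+Kc$. A channel with $N\ge1$ observations and idle frequency $\hat\theta_{i,N}$ receives the index

$$
x_{t,i}=\min\{1,\ \hat\theta_{i,N}+T^{1/4}N^{-3/4}\}.
$$

An unobserved channel receives the index $1$. The strategy follows $\pi^*(x_t)$.

Let $o_i(\pi)$ be the probability under $\theta$ that $\pi$ observes channel $i$. Coupling the channel states gives

$$
|J(\pi,x)-J(\pi,\theta)|\le B\sum_io_i(\pi)|x_i-\theta_i|.
$$

By (1), $J(\pi,\cdot)$ is nondecreasing. The regret in frame $t$ is therefore at most

$$
B\sum_i(\theta_i-x_{t,i})^++B\sum_io_i(\pi_t)|x_{t,i}-\theta_i| .
$$

Summed over frames, the expected contribution of one channel to the second term is at most

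$$
B\Big(1+\sum_{N=1}^T\big(N^{-1/2}+T^{1/4}N^{-3/4}\big)\Big)\le CB\sqrt T .
$$

For the first term, let $D_j=\max_{2^j\le N<2^{j+1}}|\hat\theta_{i,N}-\theta_i|$. Doob's inequality gives $\mathbb ED_j^4\le C4^{-j}$. Since $(D-v)^+\le D^4/v^3$ for $v>0$,

$$
\mathbb E(\theta_i-x_{t,i})^+\le C\sum_{2^j\le T}4^{-j}\,2^{9j/4}\,T^{-3/4}\le CT^{-1/2}.
$$

Summing over channels and frames proves the bound. ∎
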